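# Convergence of the Cutting Method for Increasing Star-shaped Functions: Growth of Slopes and Geometry of the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubinov and Andramonov proved that their method for minimizing an increasing star-shaped function on a compact convex set $X\subset\mathbb R^n_+$ converges if the slopes $R_k$ of its cuts are bounded. We show, for $n\geqslant2$ and any compact $X$, that the lower bounds and the best values found tend to the minimum as soon as $\liminf k^{-1/(n-1)}\ln(1+R_k)=0$. No bound $R_k\leqslant\exp(ck^{1/(n-1)})$ with a fixed $c>0$ is sufficient. We also characterize the compact convex sets on which this convergence holds for all objectives of the class and all choices of starting point, subgradients and subproblem solutions.

**Key words:** Abstract convexity, Cutting angle method, Global optimization, Increasing function

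## 1. Introduction

Many methods of global optimization replace the objective by a maximum of simple minorants and add a new minorant at the point where this maximum is smallest. Their convergence is usually derived from a common bound on the slopes of the minorants. For the general schemes of abstract convexity see [5, 8], and for the cutting angle method see [1].

Rubinov and Andramonov [9] proposed such a method for increasing functions which are star-shaped with respect to infinity (ISSI functions). By their Theorem 7.1, all limit points of the iterates are global minimizers if the slopes $R_k$ of the first $k+1$ cuts are bounded. However, the natural cut at a point $y$ has coefficients $f(y)/y_i$. Hence the hypothesis can fail when the feasible set touches a coordinate hyperplane, even for a constant objective. A related difficulty is known for the polyblock algorithm, where it is avoided by keeping the feasible set away from these hyperplanes or by moving the centre of projection (see [10, 7]). Packing arguments, as used in Lipschitz optimization [4, 2], give errors proportional to the slopes and so allow only polynomial growth of $R_k$.

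In this paper we determine how far the hypothesis can be weakened for the same method. We show that the relative gap between the best value and the lower bound is at most of order $k^{-1/(n-1)}\ln(2+R_k)$. Thus slopes of size $\exp(o(k^{1/(n-1)}))$ are admissible, and this order cannot be improved. Under such growth the statement about limit points survives after a set of iterations of density zero is removed, and in general this removal is necessary.

We then remove the hypothesis on slopes altogether. The gap tends to zero for all objectives and all runs on a compact convex set if and only if the set contains no configuration of a simple type, which we call a trap. If the set has no least element and each non-zero coordinate has a unique maximizer on it, the same condition is necessary and sufficient for the optimality of all limit points of all infinite runs. Finally, we consider a restricted subproblem which makes the gap tend to zero on every compact set, and we compute the limit of the lower bounds of the cutting angle method on the unit simplex.

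## 2. Preliminaries

Throughout, $n\geqslant2$, $\|\cdot\|$ is the Euclidean norm, $e_1,\dots,e_n$ are the unit vectors, $\mathbf 1=(1,\dots,1)$ and $\mathcal T(x)=\{i:x_i>0\}$. Vectors are compared coordinate-wise. The notions of this section are taken from [9].

DEFINITION 2.1. A function $f:\mathbb R^n_+\to\mathbb R$ is *ISSI* if it is increasing and $f(\lambda x)\geqslant\lambda f(x)$ for all $x$ and all $\lambda\in[0,1]$.

Such functions are nonnegative. Their minima and their finite-valued suprema are again ISSI. The *min-type functions*
$$h(x)=\min\{c,\ \min_{i\in\mathcal T(l)}l_ix_i\},\qquad l\in\mathbb R^n_+,\ c\geqslant0, \tag{1}$$
are ISSI. We take the minimum over the empty set to be $+\infty$. This adds the positive constants to the class used in [9]; none of our counterexamples uses them as cuts.

DEFINITION 2.2. A function $h$ of the form (1) is a *subgradient* of $f$ at $y$, or a *cut* at $y$, if $h\leqslant f$ and $h(y)=f(y)$.

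Let
$$d_y(x)=\min\{1,\ \min_{i\in\mathcal T(y)}x_i/y_i\}.$$
This is the largest $\lambda\in[0,1]$ with $\lambda y\leqslant x$. Therefore each ISSI function satisfies
$$f(x)\geqslant f(y)\,d_y(x). \tag{2}$$
So $f(y)d_y$ is a cut at $y$, which we call *canonical*. It also follows that $f$ is a supremum of continuous functions and hence is lower semicontinuous.

## 3. Algorithm

Let $X\subset\mathbb R^n_+$ be nonempty and compact, let $f$ be ISSI and let $f_*=\min_Xf$. Put $D_j=\max_{x\in X}x_j$ and $D=\max_jD_j$.

ALGORITHM 1.

*Step 0.* Take any $x^0\in X$ and put $k:=0$.

*Step 1.* Take any cut $h_k$ at $x^k$. Denote its parameters in (1) by $l^k,c_k$.

*Step 2.* Put $m_k=\max_{j\leqslant k}h_j$, $t_k=\min_Xm_k$ and $r_k=\min_{j\leqslant k}f(x^j)$. If $t_k=r_k$, stop.

*Step 3.* Take as $x^{k+1}$ any minimizer of $m_k$ on $X$, put $k:=k+1$ and return to Step 1.

This is the algorithm of [9] together with the obvious stopping test. The sequence $t_k$ is nondecreasing, the sequence $r_k$ is nonincreasing, and
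$$t_k\leqslant f_*\leqslant r_k\leqslant f(x^j)\leqslant c_j\qquad(j\leqslant k).$$

DEFINITION 3.1. A run is *successful* if it stops or if $r_k-t_k\to0$.

A run which stops has found an exact minimizer. In an infinite successful run both $t_k$ and $r_k$ tend to $f_*$, and every limit point of the sequence of best points found is a global minimizer.

We regard (1) as defined on $\mathbb R^n$ and measure slopes by directional derivatives:
$$R_k=\max_{j\leqslant k}\ \sup_{x\in X}\ \max_{\|u\|\leqslant1}|h_j'(x,u)|.$$
The hypothesis of [9, Theorem 7.1] is $\sup_kR_k<\infty$. The number $R_k$ does not exceed the largest coefficient $l^j_i$ with $j\leqslant k$. Conversely, if $j\leqslant k$ and a term $l^j_ix_i$ attains the minimum in (1) at some $x\in X$, then $h_j'(x,-e_i)=-l_i^j$, so $l^j_i\leqslant R_k$.

LEMMA 3.1. *Suppose that $t_k<r_k$.*

*(i) For each $y\in X$ there are $p\leqslant k$ and $i\in\mathcal T(l^p)$ such that $l^p_ix^{k+1}_i\leqslant t_k\leqslant l^p_iy_i$.*

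*(ii) If $k\geqslant2^n-1$ then $t_k>0$.*

*Proof:* (i) Choose $p\leqslant k$ with $h_p(y)\geqslant t_k$. Since $h_p(x^{k+1})\leqslant t_k<c_p$, some linear term of $h_p$ is at most $t_k$ at $x^{k+1}$. The same term is at least $t_k$ at $y$.

(ii) There are $j<q\leqslant2^n$ with $\mathcal T(x^j)=\mathcal T(x^q)$. Since $h_j(x^j)\geqslant r_k>0$, we get $t_k\geqslant t_{q-1}\geqslant h_j(x^q)>0$. □

LEMMA 3.2. *Let $z$ be a limit point of an infinite run and let $t_\infty=\lim t_k$. Then $m_k(z)\leqslant t_\infty$ for all $k$. If $z$ is the limit of a subsequence with $\mathcal T(x^k)=\mathcal T(z)$, in particular if all $z_i>0$, then the run is successful and $f(z)=f_*$.*

*Proof:* For $j>k$ we have $m_k(x^j)\leqslant t_{j-1}$, and $m_k$ is continuous. This gives the first assertion. Applying (2) to $h_k$ we obtain $t_\infty\geqslant h_k(z)\geqslant f(x^k)d_{x^k}(z)$. Along the given subsequence $d_{x^k}(z)\to1$, so $\limsup f(x^k)\leqslant t_\infty\leqslant f_*$ along it. Hence the run is successful, and $f(z)=f_*$ by lower semicontinuity. □

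## 4. Growth of the slopes

We begin with a counting lemma. The geometric grid, with one dimension saved by a dominance argument, is a device used for approximate Pareto sets in [6].

LEMMA 4.1. *Let $0<\rho\leqslant D$, $\eta>0$ and $y^1,\dots,y^N\in[0,D]^n$. Suppose that for all $j<k$*

*(a) there is $i$ with $y^j_i\geqslant\rho$ and $y^k_i<e^{-\eta}y^j_i$;*

*(b) there is $i$ with $y^k_i\geqslant\rho$ and $y^k_i\geqslant y^j_i$.*

*Then $N\leqslant1+n\,(2+\eta^{-1}\ln(D/\rho))^{n-1}$.*

*Proof:* Let $M=\lfloor\eta^{-1}\ln(D/\rho)\rfloor$ and $S(y)=\{i:y_i\geqslant\rho\}$. For $i\in S(y)$ put $a_i(y)=\lfloor\eta^{-1}\ln(D/y_i)\rfloor\in\{0,\dots,M\}$. Call two points equivalent if they have the same set $S$ and their labels $a_i$ differ by an integer independent of $i\in S$.

Suppose that $y^j$ and $y^k$ are equivalent, with $j<k$ and $a_i(y^k)=a_i(y^j)+q$. If $q\leqslant0$ then $y^k_i>e^{-\eta}y^j_i$ for all $i\in S$, contrary to (a). If $q\geqslant1$ then $y^k_i<y^j_i$ for all $i\in S$, contrary to (b). So $N$ is at most the number of classes.

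Shifting the least label to zero, we see that a set $S$ with $s\geqslant1$ elements gives at most $(M+1)^s-M^s$ classes. The empty set gives at most one. The total is at most
$$1+(M+2)^n-(M+1)^n\leqslant1+n(M+2)^{n-1}.\qquad□$$

THEOREM 4.1. *Let $X$ be compact, let $f$ be ISSI with $f_*>0$, and suppose that a run reaches iteration $K$. Put $\kappa=\max\{e,DR_K/f_*\}$. For each $\eta>0$, the number of indices $k\leqslant K$ with $f(x^k)>e^\eta t_K$ is at most*
$$2^n+1+n\Big(2+\frac{2\ln\kappa}{\eta}\Big)^{n-1}. \tag{3}$$
*Consequently, if $K\geqslant n4^n$ then*
$$\ln\frac{r_K}{t_K}\leqslant\frac{16\ln\kappa}{K^{1/(n-1)}}. \tag{4}$$

*Proof:* We may assume that $K\geqslant2^n$. Delete from each cut the linear terms which attain the minimum in (1) at no point of $X$. This changes no values on $X$, so the proof of Lemma 3.1(i) applies to the shortened cuts. For $p\leqslant K$ each remaining term satisfies $l^p_ix^p_i\geqslant f_*$ and $l_i^p\leqslant R_K$. Hence
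$$f_*/D\leqslant l^p_i\leqslant\kappa f_*/D,\qquad x^p_i\geqslant D/\kappa\qquad(i\in\mathcal T(l^p)). \tag{5}$$

Two points $x^j,x^q$ with $j<q\leqslant2^n$ have the same set $\{i:x_i\geqslant D/\kappa\}$. By (5), $h_j(x^q)\geqslant f_*/\kappa$. Thus
$$t_{2^n-1}\geqslant f_*/\kappa. \tag{6}$$

We apply Lemma 4.1 with $\rho=D/\kappa^2$ to the points $x^k$ with $2^n\leqslant k\leqslant K$ and $f(x^k)>e^\eta t_K$. Let $j<k$ be two such indices. Since $h_j(x^k)\leqslant t_K<e^{-\eta}f(x^j)<c_j$, some $i\in\mathcal T(l^j)$ satisfies
$$l^j_ix^k_i<e^{-\eta}f(x^j)\leqslant e^{-\eta}l^j_ix^j_i.$$
Together with (5) this gives (a). Lemma 3.1(i), applied at iteration $j-1$ to $y=x^k$, gives $p$ and $i$ with $l^p_ix^j_i\leqslant t_{j-1}\leqslant l^p_ix^k_i$. So $x^k_i\geqslant x^j_i$, and $x^k_i\geqslant D/\kappa^2$ by (5) and (6). This gives (b). Adding the first $2^n$ indices we obtain (3).

Now let $K\geqslant n4^n$. Put $A=(K/(2n))^{1/(n-1)}\geqslant4$ and $\eta=4A^{-1}\ln\kappa$. Then (3) is at most $2^n+1+K/2<K+1$, so $r_K\leqslant e^\eta t_K$. Since $(2n)^{1/(n-1)}\leqslant4$, (4) follows. □

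THEOREM 4.2. *Consider an infinite run for an ISSI function on a compact set, and let $\gamma_k=k^{-1/(n-1)}\ln(1+R_k)$.*

*(i) If $\liminf\gamma_k=0$ then the run is successful.*

*(ii) If $\gamma_k\to0$ then there is a set $\mathcal N$ of indices of density one along which $f(x^k)\to f_*$. Each limit point of $(x^k)_{k\in\mathcal N}$ is a global minimizer.*

*(iii) If $R_k$ is bounded then (ii) holds with $\mathcal N$ equal to the set of all indices.*

*Proof:* By Lemma 3.1(ii), $f_*>0$. The ratio $r_k/t_k$ is nonincreasing, so (4) gives (i). Since $t_K\leqslant f_*$, (3) shows that for each $\eta>0$ the set $\{k:f(x^k)>e^\eta f_*\}$ has density zero in case (ii) and is finite in case (iii).

As $f\leqslant f(D\mathbf1)$ on $X$, in case (ii) the arithmetic means of $f(x^k)-f_*$ tend to zero. A bounded nonnegative sequence with this property tends to zero along a set of density one (the Koopman–von Neumann lemma, see [11]). The assertions on limit points follow from lower semicontinuity. □

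Part (iii) gives the conclusion of [9, Theorem 7.1]. We now show that the order of growth in (i) and (ii) is the best possible.

THEOREM 4.3. *For each $n\geqslant2$ and $c>0$ there are a compact convex set $X$, a Lipschitz ISSI function $f$ and an infinite run with canonical cuts such that, for all $k$,*
$$R_k\leqslant\exp(ck^{1/(n-1)})\qquad\text{and}\qquad f(x^k)=1>f_*.$$
*In particular, no limit point is a minimizer. Moreover, all positive coordinates of $x^k$ are at least $\exp(-ck^{1/(n-1)})$.*

*Proof:* Let $d=n-1$ and $\eta=c/d$, and define $\alpha\in(0,1)$ by $(1-\alpha)/(1+\alpha)=e^{-\eta}$. Write $x=(s,v)$ with $v\in\mathbb R^d_+$, and let $G(v)=(v_1\cdots v_d)^{1/d}$. Since $G$ is concave, the set
$$X=\{(s,v):v\in[0,1]^d,\ 1-\alpha G(v)\leqslant s\leqslant1+\alpha\}$$
is convex. We first take $f\equiv1$ and consider any run $x^k=(s^k,v^k)$ with canonical cuts and $x^0=(1+\alpha,0)$. Then $h_0(x)=s/(1+\alpha)$ on $X$, and $t_0=e^{-\eta}$.

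Suppose that $v^1,\dots,v^k$ are strictly positive. At the point $(1-\alpha\sigma,\sigma\mathbf1)$ the cuts $h_1,\dots,h_k$ tend to zero as $\sigma\downarrow0$. Hence $t_k<1/(1+\alpha)$, and we can define $L_k\in[0,\infty)$ by
$$(1+\alpha)t_k=1-\alpha e^{-L_k/d}.$$
The inequality $h_0(x^{k+1})\leqslant t_k$ gives $G(v^{k+1})\geqslant e^{-L_k/d}>0$. By induction the run is infinite and $0=L_0\leqslant L_1\leqslant\cdots$. Putting $u^k_i=-\ln v^k_i\geqslant0$ for $k\geqslant1$ and $|u|=\sum_iu_i$, we have
$$|u^{k+1}|\leqslant L_k. \tag{7}$$

We next estimate $L_k$. Let $u\in\mathbb R^d_+$ with $|u|<L_k$, and let $q$ be the first index with $L_q>|u|$. Then $1\leqslant q\leqslant k$. Put $v_i=e^{-u_i}$ and $x=(1-\alpha G(v),v)\in X$. Since $h_0(x)<t_q$, there is $j\in\{1,\dots,q\}$ with $h_j(x)\geqslant t_q\geqslant e^{-\eta}$. Thus the vector $u^j+\eta\mathbf1-u$ is nonnegative. By (7), $|u^j|\leqslant L_{j-1}\leqslant|u|$, so the sum of its coordinates is at most $d\eta=c$.

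Hence the simplex $\{u\geqslant0:|u|<L_k\}$ is covered by the $k$ simplices
$$u^j+\eta\mathbf1-\{y\geqslant0:|y|\leqslant c\},\qquad j=1,\dots,k.$$
Comparing volumes we get $L_k\leqslant ck^{1/d}$. Together with (7), $s^0>1$ and $s^k\geqslant1-\alpha\geqslant e^{-\eta}$, this gives the bound on the positive coordinates, and hence the bound on $R_k$.

It remains to change the objective. The run is not successful, so by Lemma 3.2 it has no strictly positive limit point. Choose $v\in(0,1]^d$ different from all $v^k$ and put $p=(1-\alpha G(v),v)$. Then $p$ lies outside the closure $Y$ of the set of iterates. The only $x\in X$ with $x\leqslant p$ is $p$ itself, because $v'\leqslant v$ and $G(v')\geqslant G(v)$ imply $v'=v$. Therefore $\lambda=\min_{x\in Y}\max_ix_i/p_i>1$. The function
$$f(x)=\min\{1,\ \lambda^{-1}\max_ix_i/p_i\}$$
is Lipschitz and ISSI, equals 1 on $Y$, and has $f(p)<1$. Its canonical cuts at the points $x^k$ are the same as before, so $(x^k)$ is a run for $f$. □

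The exceptional indices in Theorem 4.2(ii) cannot be avoided, even if the slopes grow at most linearly.

EXAMPLE 4.1. Let $X$ be the triangle with vertices $(0,1)$, $(1,0)$, $(2,0)$, and let $f(x)=\max\{1,\min(2,2x_1)\}$, so that $f_*=1$. We use canonical cuts and $x^0=(2,0)$. Then $x^1=(0,1)$, and $h_0(x)=x_1$, $h_1(x)=x_2$ on $X$.

If $k\geqslant1$ and $x^1_2,\dots,x^k_2>0$, then $m_k(1-s,s)=1-s$ for small $s>0$, so $t_k<1$. Both coordinates of $x^{k+1}$ are at most $t_k$ and hence at least $1-t_k$. Thus the run is infinite and $R_{k+1}\leqslant2/(1-t_k)$.

Consider the points $(s,1-s)$ with $0\leqslant s\leqslant1/4$. A cut at a point $y$ with $y_1>1/2$ is at most $1/2$ there. Any other cut equals $d_y$, and is at least $t_k$ only for $s$ in an interval of length at most $1-t_k$. Hence $(k+1)(1-t_k)\geqslant1/4$ (for $t_k\leqslant1/2$ this is trivial), and $R_k\leqslant8k$ for $k\geqslant1$.

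By Theorem 4.2, $t_k\to1$. If $x^k_2\geqslant\delta>0$ for all $k\geqslant1$, then the point $(1-\delta/4,\delta/4)$ would give $t_k\leqslant1-\delta/4$. So $x^k_2\to0$ along a subsequence. This subsequence tends to $(1,0)$, where $f=2$.

## 5. Feasible sets without traps

In this section $X$ is compact and convex, and nothing is assumed about the slopes. For $z\in X$ let $F(z)=\{y\in X:\mathcal T(y)\subset\mathcal T(z)\}$. This set is compact and convex.

DEFINITION 5.1. A *trap* of $X$ is a triple $(z,J,w)$, with $z,w\in X$ and $\emptyset\ne J\subset\mathcal T(z)$, such that

(T1) $w\notin F(z)$ and $w_j\leqslant z_j$ for all $j\in J$;

(T2) there is no $y\in F(z)$ with $y_j<z_j$ for all $j\in J$;

(T3) $z_j<D_j$ for all $j\in J$.

Thus the coordinates in $J$ cannot all be decreased inside the face $F(z)$, but one can leave the face without increasing any of them. The next lemma says that, in the absence of traps, an iterate can come close to a smaller face only when the gap is already small.

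LEMMA 5.1. *Let $X$ have no trap, let $0<t_k<r_k$ and put $w=x^{k+1}$. Suppose that $z\in X$, $z\leqslant\sigma w$ with $\sigma\geqslant1$, and $\mathcal T(z)\ne\mathcal T(w)$. Then there are $p\leqslant k$ and $j\in\mathcal T(z)$ such that*
$$f(x^p)\leqslant\sigma t_k,\qquad w_j\geqslant D_j/\sigma,\qquad x^p_j\geqslant D_j/\sigma.$$

*Proof:* The set $\mathcal T(z)$ is a proper subset of $\mathcal T(w)$. Let $J$ consist of those $j\in\mathcal T(z)$ for which $0<l^p_jw_j\leqslant t_k$ for some $p\leqslant k$. For $y\in F(z)$, Lemma 3.1(i) gives $p$ and $j$ with $l^p_jw_j\leqslant t_k\leqslant l^p_jy_j$. Here $y_j>0$, so $j\in J$, and $y_j\geqslant w_j$. Hence $J\ne\emptyset$, and the function $\varphi(y)=\max_{j\in J}y_j/w_j$ is at least 1 on $F(z)$.

Let $z^*$ minimize $\varphi$ on $F(z)$. Then $1\leqslant\varphi(z^*)\leqslant\varphi(z)\leqslant\sigma$. Put $J^*=\{j\in J:z^*_j=\varphi(z^*)w_j\}$, a nonempty subset of $\mathcal T(z^*)$. The triple $(z^*,J^*,w)$ satisfies (T1). It also satisfies (T2), since a short step from $z^*$ towards a point violating (T2) would decrease $\varphi$ within $F(z)$.

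So (T3) fails, that is, $D_j=z^*_j\leqslant\sigma w_j$ for some $j\in J^*$. For the corresponding $p$ in the definition of $J$ we get
$$t_k\leqslant f(x^p)\leqslant l^p_jx^p_j\leqslant t_k\frac{x^p_j}{w_j}\leqslant\sigma t_k\frac{x^p_j}{D_j}\leqslant\sigma t_k,$$
which gives the two remaining inequalities. □

THEOREM 5.1. *Let $X$ be compact and convex. Every run of Algorithm 1 on $X$ is successful, for every ISSI function, if and only if $X$ has no trap.*

*Proof:* Suppose that there is no trap. In an infinite run take a convergent subsequence $x^{k+1}\to z$. By Lemma 3.2 we may assume that $\mathcal T(z)$ is a proper subset of $\mathcal T(x^{k+1})$ along it. Then $z\leqslant\sigma_kx^{k+1}$ with $1\leqslant\sigma_k\to1$. For large $k$, Lemmas 3.1(ii) and 5.1 give $r_k\leqslant\sigma_kt_k$. So the run is successful.

Now let $(z,J,w)$ be a trap. Conditions (T1) and (T3) pass to subsets of $J$, so we may assume that no nonempty proper subset of $J$ satisfies (T2). Put $F=F(z)$ and $\varphi_A(x)=\max_{j\in A}x_j/z_j$ for $\emptyset\ne A\subset J$. Then $\min_F\varphi_J=1$, and there is $\theta\in(0,1)$ with $\min_F\varphi_A\leqslant\theta$ whenever $A\ne J$.

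Suppose that $u\in F$ and $u_j<z_j$ for some $j\in J$. We claim that $\varphi_J(u)>1$. Indeed, $J\ne\{j\}$ by (T2), so there is $y\in F$ with $\varphi_{J\setminus\{j\}}(y)<1$. If $\varphi_J(u)\leqslant1$, then $\varphi_J((1-s)u+sy)<1$ for small $s>0$, contrary to (T2). By compactness there is $\lambda>1$ such that
$$u\in F,\quad u_j\leqslant\theta z_j\ \text{ for some }j\in J\quad\Longrightarrow\quad\varphi_J(u)\geqslant\lambda. \tag{8}$$
Fix $j_0\in J$. By (T3), after decreasing $\lambda$ we can find $x^0\in X$ with $x^0_{j_0}\geqslant\lambda z_{j_0}$.

Take $f\equiv1$. For $j\in J$ the function $g_j(x)=\min\{1,x_j/(\lambda z_j)\}$ is a cut at each point with $x_j\geqslant\lambda z_j$. Starting with $h_0=g_{j_0}$, we construct a run in which every cut is either some $g_j$ or the canonical cut at a point outside $F$. Cuts of the second kind vanish on $F$. So, if $A$ is the set of indices of the cuts $g_j$ used up to iteration $k$, then
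$$m_k=\min\{1,\varphi_A/\lambda\}\ \text{ on }F,\qquad t_k\leqslant m_k(z)=1/\lambda<1=r_k.$$

If $m_k$ has a minimizer on $X$ outside $F$, we choose it together with its canonical cut. Suppose that all minimizers lie in $F$, and let $u$ be one of them. If $A=J$, then $t_k=1/\lambda$. In this case, by (T1), the point $z+s(w-z)$ with small $s>0$ is a minimizer outside $F$, because the finitely many canonical cuts are continuous and vanish at $z$. Hence $A\ne J$. Then $\varphi_A(u)\leqslant\theta$, and by (8) some $g_j$ is a cut at $u$. We choose $u$ and this cut.

The resulting run is infinite and satisfies $r_k-t_k\geqslant1-1/\lambda$ for all $k$. □

THEOREM 5.2. *Let $X$ be compact and convex.*

*(i) Suppose that $X$ has no trap and that each coordinate with $D_j>0$ attains its maximum on $X$ at a single point. Then, for every ISSI function, every limit point of every infinite run is a global minimizer.*

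*(ii) Suppose that $X$ has a trap and has no least element. Then there are an ISSI function and an infinite run with a limit point which is not a global minimizer.*

*Proof:* (i) Let $x^{k+1}\to z$ along a subsequence. By Lemma 3.2 we may again assume that Lemma 5.1 applies with $\sigma_k\to1$. Pass to a subsequence on which its index $j$ is constant, and denote its index $p$ by $p(k)$. Then $z_j=D_j>0$ and $x^{p(k)}_j\to D_j$. By uniqueness and compactness, $x^{p(k)}\to z$. Hence $f(z)\leqslant\liminf f(x^{p(k)})\leqslant\lim t_k\leqslant f_*$.

(ii) Consider the unsuccessful run constructed in the proof of Theorem 5.1, and let $m=\sup_kh_k$. This function is ISSI, is at most 1, and equals 1 at the iterates. By Lemma 3.2 it is at most $1/\lambda$ at each limit point. Fix a limit point $\bar z$. As $\bar z$ is not a least element, there are $y\in X$ and $i$ with $y_i<\bar z_i$.

It suffices to find $p\in X$ with $m(p)<1$ and $p_i<\bar z_i$. Indeed, the same points and cuts then form a run for $f=\max\{m,d_{\bar z}\}$, and $f(p)<1=f(\bar z)$.

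For $s\geqslant0$ let
$$\psi(s)=\min\{x_i:x\in X,\ x\leqslant\bar z+s\mathbf1\}.$$
If $\psi(0)<\bar z_i$, take as $p$ a point attaining $\psi(0)$. Suppose that $\psi(0)=\bar z_i$. The segment from $\bar z$ to $y$ shows that $\psi(s)<\bar z_i$ for $s>0$. The function $\psi$ is convex, hence continuous for $s>0$, and it is continuous at 0 by compactness. So it takes uncountably many values on every interval $(0,s_0)$.

Choose $s>0$ such that $\psi(s)$ differs from all $x^k_i$ and $g_j(\bar z+s\mathbf1)<1$ for all cuts $g_j$ used in the run. Let $p'$ attain $\psi(s)$. If $m(p')<1$, take $p=p'$. Otherwise $\sup_kd_{x^k}(p')=1$, so the closure of the set of iterates contains a point $p\leqslant p'$. Necessarily $p_i=\psi(s)$. Thus $p$ is not an iterate, so it is a limit point, and $m(p)<1$. □

For polytopes the absence of traps gives a rate which does not depend on the objective.

COROLLARY 5.1. *Let $X\ne\{0\}$ be a polytope without traps, let $\nu$ be the least positive coordinate of its vertices, and let $\eta>0$. If $r_K>e^\eta t_K$ in some run for some ISSI function, then*
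$$K\leqslant2^n+n\Big(2+\frac1\eta\ln\frac{D}{\nu(1-e^{-\eta})}\Big)^{n-1}.$$

*Proof:* Let $\rho=\nu(1-e^{-\eta})$ and $2^n\leqslant k\leqslant K$, so that $0<t_{k-1}<r_{k-1}$. Suppose that $0<x^k_i<\rho$. In a representation of $x^k$ as a convex combination of vertices, those with positive $i$th coordinate have total weight less than $1-e^{-\eta}$. Deleting them and normalizing, we obtain $z\in X$ with $z_i=0$ and $z\leqslant e^\eta x^k$. Lemma 5.1 gives $r_{k-1}\leqslant e^\eta t_{k-1}$, a contradiction.

So all positive coordinates of $x^{2^n},\dots,x^K$ are at least $\rho$. Conditions (a) and (b) of Lemma 4.1 for these points follow as in the proof of Theorem 4.1, since the coordinates $x^j_i$ in (a) and $x^k_i$ in (b) found there are positive. It remains to apply that lemma. □

EXAMPLE 5.1. A set of strictly positive vectors has no trap, because (T1) is impossible. The convex hull of $e_1$ and a compact subset of $(0,1)^n$ has no trap, because (T1) forces $z=e_1$ and then (T3) fails. Similarly, the segment $[e_1,e_2]\subset\mathbb R^2$ has no trap. For $f\equiv1$ and canonical cuts the iterates are dense in this segment, since $t_k\to1$. So their slopes are unbounded and [9, Theorem 7.1] does not apply.

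For $n\geqslant3$ the unit simplex has the trap $z=(e_1+e_2)/2$, $J=\{1,2\}$, $w=e_3$.

REMARK 5.1. As in [9], Step 1 allows any subgradient, and the proof of necessity uses this freedom. If only canonical cuts are allowed, the absence of traps remains sufficient, but we do not claim that it is necessary.

## 6. Restriction of the subproblem

The growth condition of Theorem 4.2 concerns the run, as does the hypothesis in [9]. It can be enforced in advance. Fix a nonincreasing sequence of positive numbers $\rho_k\to0$.

ALGORITHM 2. Take any $x^0\in X$. Let $X_k$ consist of $x^0$ and of the points of $X$ whose positive coordinates are all at least $\rho_k$. For $k=0,1,\dots$ take the canonical cut at $x^k$, and take as $x^{k+1}$ any minimizer of $m_k$ on the compact set $X_{k+1}$.

We keep the notation $r_k$ and $t_k=\min_Xm_k$.

THEOREM 6.1. *Algorithm 2 satisfies $r_k-t_k\to0$ for all compact sets, all ISSI functions and all runs if and only if*
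$$\liminf_{k\to\infty}k^{-1/(n-1)}\ln(1/\rho_k)=0. \tag{9}$$

*Proof:* Assume (9), and suppose first that $0\in X$. If the origin is an iterate, its cut is the constant $f(0)=f_*$ and the gap becomes zero. Otherwise $m_k(x^{k+1})=m_k(0)=0$ for all $k$. Two iterates $x^j,x^q$ with $j<q$ have the same support, and $h_j(x^q)=0$ forces $f(x^j)=0$. The gap again becomes zero.

Now suppose that $0\notin X$, and fix $\eta>0$. The relatively open sets $\{x:d_p(x)>e^{-\eta}\}$, $p\in X$, cover $X$. Choose a finite subcover. There is $k_0$ such that its points $p$ belong to $X_k$ for all $k\geqslant k_0$. Applying (2) to $m_k$ we get $m_k(x^{k+1})\leqslant e^\eta t_k$ for $k\geqslant k_0$.

Divide each half-axis into $\{0\}$ and the intervals $[e^{q\eta},e^{(q+1)\eta})$, $q\in\mathbb Z$. The largest coordinate is bounded away from zero on $X$. Hence $X_K$ meets $O((1+|\ln\rho_K|)^{n-1})$ of the resulting cells, with a constant independent of $K$. By (9), two iterates $x^j,x^k$ with $k_0<j<k$ lie in one cell. Then
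$$r_{k-1}\leqslant f(x^j)\leqslant e^\eta h_j(x^k)\leqslant e^{2\eta}t_{k-1}.$$
Since $\eta$ is arbitrary, $r_k-t_k\to0$.

If (9) fails, there are $c,\Lambda>0$ with $\rho_k\leqslant\Lambda\exp(-ck^{1/(n-1)})$ for all $k$. Dilate the set and the run of Theorem 4.3 by the factor $\Lambda$, and replace $f$ by $f(\cdot/\Lambda)$. The $k$th iterate then belongs to $X_k$, so we obtain a run of Algorithm 2 with $r_k=1>f_*$ for all $k$. □

## 7. The unit simplex

Let $X=\{x\geqslant0:\sum_ix_i=1\}$. We show that failure on this set occurs for very simple objectives and does not depend on a bad choice of cuts. For homogeneous objectives, the positivity property in the next lemma is known from the study of the subproblem of the cutting angle method (see [3, 8]).

LEMMA 7.1. *If $0<t_k<r_k$ then $x^{k+1}$ is strictly positive.*

*Proof:* Let $x=x^{k+1}$, suppose that $x_i=0$, and put $y=(1-s)x+se_i$. Let $p\leqslant k$. If $l^p_i>0$ then $h_p(y)\leqslant l^p_is$. If $l^p_i=0$ then $h_p(y)\leqslant(1-s)t_k$, since $h_p(x)\leqslant t_k<c_p$. So $m_k(y)<t_k$ for small $s>0$, which is impossible. □

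If all $f(e_i)>0$, then $e_1,\dots,e_n$ are admissible as the first $n$ iterates. With canonical cuts and a positively homogeneous objective this gives the cutting angle method of [3].

PROPOSITION 7.1. *Let $f$ be ISSI with $a_i=f(e_i)>0$ for all $i$. Consider a run with canonical cuts which begins with $e_1,\dots,e_n$, and put*
$$\beta=\min_j\Big(\sum_{i\ne j}\frac1{a_i}\Big)^{-1}. \tag{10}$$
*The final or limiting value of $t_k$ is $\min\{f_*,\beta\}$. If $f_*>\beta$, then the run is infinite and each limit point has the form $z_j=0$, $z_i=\beta/a_i$ $(i\ne j)$, where $j$ attains the minimum in (10).*

*Proof:* By Lemma 7.1 all later iterates are strictly positive, so their cuts vanish on the relative boundary of $X$. There $m_k(x)=\max_ia_ix_i$ for all $k\geqslant n-1$. The minimum of this function on the relative boundary is $\beta$, and it is attained exactly at the points described. Thus $t_k\leqslant\min\{f_*,\beta\}$.

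If the run stops or has a strictly positive limit point, then it is successful by Lemma 3.2, and the value in question is $f_*$. Otherwise each limit point $z$ lies on the relative boundary, and $\beta\leqslant m_{n-1}(z)\leqslant t_\infty\leqslant\beta$. □

EXAMPLE 7.1. Let $f(x)=\|x\|$ and $n\geqslant3$. Then $f_*=n^{-1/2}>1/(n-1)=\beta$. All limit points of the run in Proposition 7.1 are barycentres of facets, while the only minimizer is the barycentre of $X$.

EXAMPLE 7.2. Let $f(x)=2+\|x\|$ and $n\geqslant3$. We show that every run of Algorithm 1 fails. Given a cut (1) at $y$, define $b_i=f(y)/l_i$ for $i\in\mathcal T(l)$ and $b_i=0$ otherwise. Then $b\leqslant y$ and $f(b)\geqslant h(b)=f(y)$, so $b=y$. Hence for $y\in X$ we have $h(x)\leqslant3x_i/y_i$ for all $i\in\mathcal T(y)$.

By Lemma 7.1, a boundary point can be chosen in Step 3 only when $t_k=0$. Therefore at most one iterate lies in the relative interior of the edge $[e_1,e_2]$. Cuts at points off this edge vanish on it. Parametrize the edge by $x_1$, and take an interval $(p,q)\subset[0,1]$ free of iterates with $q-p\geqslant1/2$. At $x_1=q/(1+q-p)$ every cut is at most $3/(1+q-p)\leqslant2<f_*$.

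So the run is infinite and unsuccessful. By Lemma 3.2 all its limit points lie on the relative boundary, and none of them is a minimizer.

## References

1. Andramonov, M.Yu., Rubinov, A.M. and Glover, B.M. (1999), Cutting angle methods in global optimization, *Applied Mathematics Letters* 12: 95–100.
2. Bachoc, F., Cesari, T. and Gerchinovitz, S. (2021), Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, arXiv:2102.01977.
3. Bagirov, A.M. and Rubinov, A.M. (2000), Global minimization of increasing positively homogeneous functions over the unit simplex, *Annals of Operations Research* 98: 171–187.
4. Bouttier, C., Cesari, T. and Gerchinovitz, S. (2020), Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization, arXiv:2002.02390.
5. Pallaschke, D. and Rolewicz, S. (1997), *Foundations of Mathematical Optimization*, Kluwer Academic Publishers.
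6. Papadimitriou, C.H. and Yannakakis, M. (2000), On the approximability of trade-offs and optimal access of Web sources, in *Proceedings of the 41st IEEE Symposium on Foundations of Computer Science*, pp. 86–92.
7. Rashwan, A. (2026), Refined outer-approximation algorithms for monotonic optimisation, arXiv:2608.13694.
8. Rubinov, A.M. (2000), *Abstract Convexity and Global Optimization*, Kluwer Academic Publishers.
9. Rubinov, A.M. and Andramonov, M.Yu. (1999), Minimizing increasing star-shaped functions based on abstract convexity, *Journal of Global Optimization* 15: 19–39.
10. Tuy, H. (2000), Monotonic optimization: problems and solution approaches, *SIAM Journal on Optimization* 11: 464–494.
11. Walters, P. (1982), *An Introduction to Ergodic Theory*, Springer-Verlag, New York.
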